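# Stochastic Approximation with Trial Perturbation under Drift of Arbitrary Order: Upper and Lower Bounds of the Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum point of a nonstationary functional of $d$ variables is tracked from one noisy value per time instant. The functional has an $M$-Lipschitz gradient and is $\mu$-strongly convex only with respect to its minimum point. The $k$th difference of this point is bounded by $A$, so its speed may be unbounded. The noise is almost arbitrary, and $\sigma$ bounds its increments together with the fluctuations of the minimal value. The graph may change shape at every step, by an amount at most quadratic in the distance to the minimum. With $\kappa=M/\mu$, a randomized algorithm tuned to these parameters has asymptotic root-mean-square error of order at most
$$\big(A(\kappa d^2\sigma^2/\mu^2)^k\big)^{1/(4k+1)}+A(\kappa^3d^2)^k .$$
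For $2\le\kappa\le2d$, and all $A>0$ and $\sigma\ge0$, no method improves this bound on the whole class by more than a factor depending only on $k$.

## 1. INTRODUCTION

When a plant is tuned during operation, its performance can often be measured only at the current setting, and the best setting keeps moving. Gradient procedures for such problems are described in [1]. If only noisy values are available, one can use algorithms with simultaneous random perturbation of the input [2–4]. They need one or two measurements per iteration in any dimension.

Vakhitov, Granichin, and Gurevich [5] proved that such an algorithm, run with constant parameters, keeps the mean-square error bounded under almost arbitrary noise. The analysis was continued in [6]. Both papers require the minimum point to have bounded speed. Two tasks were posed at the end of [5]: to find an efficient asymptotic bound of the error, and to replace bounded speed by a condition of polynomial type.

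Algorithms for linear and polynomial trends go back to Dupač [7] and to Katkovnik and Kheisin [8]. For measurements of the gradient, bounded speed is treated in [9], bounded second difference in [10], and drift with a known model in [11]. Cumulative regret under a variation budget is studied in [12].

For a stationary functional observed in noise, the optimal dependence on the number of measurements and on the dimension was studied in [3, 13, 14]. The role of the condition number $\kappa$ was clarified only recently. Rajaraman and Han [15] introduced hard functions with a hidden narrow tube, and smooth versions were given in [16]. With their help it was shown in [17] that the number of measurements needed for a strongly convex function is proportional to $\kappa d^2$ as long as $\kappa=O(\sqrt d)$.

The present paper addresses both tasks of [5]. We prove stabilization for drift with a bounded difference of any order, allowing the shape of the functional to change at every step. For $2\le\kappa\le2d$ we also determine the minimax error on this class in all the parameters, without logarithmic factors. The lower bound develops the method of [15]. It reaches $\kappa$ of order $d$ rather than $\sqrt d$ because the convexity condition of [5] admits nonconvex valleys with a logarithmic profile.

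Section 2 states the problem, Section 3 the algorithm, and Section 4 the results. Section 5 gives an example. The proofs are in the Appendix.

## 2. FORMULATION OF THE PROBLEM

At each instant $t=1,2,\dots$ we choose $x_t\in\mathbb R^d$ and observe
$$y_t=F(x_t,w_t,t)+v_t. \tag{1}$$
The $w_t$ are independent with a common unknown distribution, and the noise $v_t$ need not be random. We have to estimate the minimum point $\theta_t$ of $f_t(x)=E_wF(x,w,t)$.

**Definition 1.** The estimates $\hat\theta_t$ are *mean-square stabilized* if $\sup_tE\|\hat\theta_t-\theta_t\|^2<\infty$. Their *asymptotic error* is
$$\bar L=\limsup_{t\to\infty}\big(E\|\hat\theta_t-\theta_t\|^2\big)^{1/2}.$$

Fix an integer $k\ge1$ and write $\partial\theta_t=\theta_{t+1}-\theta_t$. The following conditions are imposed at all instants.

(**A**) $\langle\nabla f_t(x),x-\theta_t\rangle\ge\mu\|x-\theta_t\|^2$ for all $x$, where $\mu>0$.

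(**B**) $\nabla F(\cdot,w,t)$ is $M$-Lipschitz for each $w$, and $E_w\|\nabla F(\theta_t,w,t)\|^2\le B$.

(**C**) $\|\partial^k\theta_t\|\le A$.

(**D**) For independent $w,w'$ and all $z$,
$$E_{w,w'}|F(\theta_t+z,w,t)-F(\theta_{t-1}+z,w',t-1)|^2\le D+G\|z\|^4 .$$

(**E**) $E|v_{2n}-v_{2n-1}|^2\le\sigma_v^2$.

We put $\kappa=M/\mu\ge1$ and $\sigma^2=\sigma_v^2+D$.

Condition (**A**) does not imply convexity. Condition (**C**) is unaffected by adding to $\theta_t$ any polynomial in $t$ of degree less than $k$. Condition (**D**) compares two graphs after their minimum points have been aligned, so it does not restrict the speed.

The value $G=M^2$ allows arbitrary changes of shape. Indeed, if $F$ does not depend on $w$, then (**D**) with $G=M^2$ follows from (**B**) and the inequality $2|\min f_t-\min f_{t-1}|^2\le D$.

The problems of [5] are covered by $k=1$. There it is assumed that
$$E|F(x,w,t)-F(x,w',t-1)|^2\le C_0\|x-\theta_{t-2}\|^2+D_0. \tag{2}$$
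Add and subtract $F(\theta_t+z,w',t-1)$ in (**D**). By (2), (**B**), and (**C**), its left side is at most $D_1+C_1\|z\|^2$, where
$$C_1=4C_0+6M^2A^2,\qquad D_1=2D_0+A^2(16C_0+6B+6M^2A^2).$$
Hence (**D**) holds with $D=D_1+D'$ and $G=C_1^2/(4D')$ for any $D'>0$.

**Definition 2.** The *minimax error* is $L^\star=\inf\sup\bar L$. The infimum is over all randomized methods that choose $x_t$ from $y_1,\dots,y_{t-1}$ and $\hat\theta_t$ from $y_1,\dots,y_t$. The supremum is over all problems that satisfy (**A**)–(**E**) with the given constants, in which $F$ is a nonrandom function and $\{v_t\}$ is independent of $\{w_t\}$ and of the randomization of the method.

## 3. ESTIMATION ALGORITHM

Let the trial perturbations $\Delta_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. The algorithm has parameters $\lambda\in(0,1)$ and $R_*>0$. It stores vectors $h^1_t,\dots,h^k_t\in\mathbb R^d$ with arbitrary initial values, and a number $R_n$ with $R_1=R_*$:
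$$
\begin{cases}
\hat\theta_t=h_t^1+\dots+h_t^k,\qquad \beta_n=\sqrt{R_n/\kappa},\\[2pt]
x_{2n-1}=\hat\theta_{2n-1}-\beta_n\Delta_n,\qquad x_{2n}=\hat\theta_{2n}+\beta_n\Delta_n,\\[2pt]
s_{2n-1}=0,\qquad s_{2n}=-\dfrac{\lambda d}{2\mu\beta_n}(y_{2n}-y_{2n-1})\Delta_n,\\[6pt]
h^j_{t+1}=h^j_t+\lambda\sum_{i>j}h^i_t+s_t,\qquad j=1,\dots,k,\\[2pt]
R_{n+1}=(1-\lambda)R_n+\lambda R_*+\|s_{2n}\|^2 .
\end{cases}\tag{3}
$$

The fourth line is a form of the classical polynomial predictor by repeated exponential smoothing [18].

The last line enlarges the perturbation after large corrections. To see its purpose, note that an error in the predicted speed, or a change of shape, adds to $y_{2n}-y_{2n-1}$ a term quadratic in the current errors. With constant $\beta_n$, the recursion for the second moment would then contain the fourth moment. The variable radius lets us close the recursion.

We need the following independence condition, which also allows the functions to be random.

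(**F**) The variables $\Delta_n,w_{2n-1},w_{2n}$ and the $\sigma$-algebra $\mathcal F_n$ are mutually independent. Here $\mathcal F_n$ is generated by the initial state, the earlier $\Delta_i$ and $w_t$, the $v_t$ and $F(\cdot,\cdot,t)$ with $t\le2n$, and the $\theta_t$ with $t\le2n+k-1$.

## 4. MEAN-SQUARE STABILIZATION AND MINIMAX ERROR

Denote $\tau=\kappa^2d+\kappa d^2G/\mu^2$. The positive constants $c_k,K_k$ depend only on $k$ and may differ between statements.

**Theorem 1.** *Let Conditions* (**A**)–(**F**) *hold, and let $h_1^1,\dots,h_1^k,\theta_1,\dots,\theta_k$ be nonrandom or have finite fourth moments. Suppose that*
$$\lambda\le\frac{c_k}{\tau},\qquad R_*\ge\max\Big\{\frac{A^2}{\lambda^{2k}},\ \frac{d\sigma\sqrt{\kappa\lambda}}{\mu},\ \frac{\lambda dB}{\mu^2}\Big\}. \tag{4}$$
*Then the estimates* (3) *are mean-square stabilized. For $t\in\{2n-1,2n\}$,*
$$E\|\hat\theta_t-\theta_t\|^2\le K_k\big(R_*+(1-\lambda/4)^{n-1}\bar U\big), \tag{5}$$
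*where $\bar U<\infty$ depends on the initial data and the parameters, but not on $n$.*

*In particular, for $A>0$ the parameters can be chosen so that*
$$\bar L\le K_k\Big[\Big(A\Big(\frac{\kappa d^2\sigma^2}{\mu^2}\Big)^k\Big)^{\frac1{4k+1}}+\Big(A\Big(\frac{dB}{\mu^2}\Big)^k\Big)^{\frac1{2k+1}}+A\tau^k\Big]. \tag{6}$$

**Theorem 2.** *Let $G=M^2$ and $A>0$, let $B,D,\sigma_v\ge0$ be arbitrary, and put*
$$\mathcal L=\Big(A\Big(\frac{\kappa d^2\sigma^2}{\mu^2}\Big)^k\Big)^{\frac1{4k+1}}+A(\kappa^3d^2)^k. \tag{7}$$
*With suitable parameters, algorithm* (3) *has $\bar L\le K_k\mathcal L$ on every problem of Definition 2. If $2\le\kappa\le2d$, then*
$$c_k\mathcal L\le L^\star\le K_k\mathcal L .$$

The class grows with $M$. Hence for $\kappa>2d$ the lower bound holds with $2d$ in place of $\kappa$, and the powers of $A$ and $\sigma$ in (7) are exact for every $\kappa\ge2$.

Let us compare with [5], taking $k=1$, $\sigma>0$, and $A\to0$. After optimization of the parameters, the bound printed there has order $(\kappa^2\sigma^2A/\mu^2)^{1/5}$. It contains no $d$ because inequality (A.3) of [5] treats $E\Delta_n\Delta_n^{\mathrm T}=I/d$ as $I$. Restoring this factor gives at best $(\kappa^2d^2\sigma^2A/\mu^2)^{1/5}$, while (6) gives
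$$(\kappa d^2\sigma^2A/\mu^2)^{1/5}.$$
For $2\le\kappa\le2d$, with $\sigma_v$ in place of $\sigma$, this order is also a lower bound on the narrower class (2); see the remark at the end of the Appendix. In particular, the dependence on $d$ cannot be removed.

## 5. EXAMPLE

Let a point move with acceleration at most $A$, and let us measure the squared distance to it in an unknown, varying metric:
$$y_t=\langle S_t(x_t-\theta_t),x_t-\theta_t\rangle+v_t,\qquad I\preceq S_t\preceq2I,\quad |v_t|\le1 .$$
The nonrandom sequences $S_t$ and $v_t$ are otherwise arbitrary. The speed may grow without bound, so the theorem of [5] does not apply.

Our conditions hold with $k=2$, $\mu=2$, $M=4$, $B=D=0$, $G=1$, and $\sigma_v=2$. In terms of the speed estimate $V_t=\lambda h_t^2$, the update is
$$\hat\theta_{t+1}=\hat\theta_t+V_t+2s_t,\qquad V_{t+1}=V_t+\lambda s_t .$$
By (6), $\bar L=O(A^{1/9}d^{4/9}+Ad^4)$ for any initial position and speed. If $S_t$ is constant, then $G=0$ and the second term becomes $Ad^2$.

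A higher order also helps when the speed is bounded. For motion along the unit circle with angular speed $\nu$, Condition (**C**) holds for every $k$ with $A=\nu^k$. For fixed $d$ and $\nu\to0$, the bound (6) is $O(\nu^{k/(4k+1)})$, against $O(\nu^{1/5})$ for $k=1$.

## 6. CONCLUSIONS

A polynomial predictor with a self-adjusting perturbation radius stabilizes the estimates under drift of any fixed order and almost arbitrary noise. When the shape may change freely ($G=M^2$) and $2\le\kappa\le2d$, its error is minimax up to a factor depending only on the order.

We have not determined the exact dependence on $\kappa$ for $\kappa>2d$ or for convex functionals, nor the exact last term of (6) for other values of $G$. The tuning uses the constants of the class. Unlike [5], we require a fourth moment of the initial error if it is random.

## APPENDIX

The letter $K$ denotes positive constants that depend only on $k$ and may change from line to line. In Lemmas 2 and 3 they are absolute.

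**Lemma 1.** *Let $X,R,H>0$ and $\|e\|^2\le HX$. Let $\Delta$ be a random unit vector with $E\Delta=0$, let $\zeta$ be a square-integrable random variable, possibly dependent on $\Delta$, and let $s=\zeta\Delta$. Then*
$$E\frac{(X+2\langle e,s\rangle+H\zeta^2)^2}{R+\zeta^2}\le\frac XR\big(X+4\langle e,Es\rangle\big)+52H^2E\zeta^2+648H\frac XR\operatorname{Var}\zeta .$$

**Proof.** Put $U=X^2/R$ and $\psi=\psi(\zeta)=\zeta^2/(R+\zeta^2)$. The numerator is at most
$$X^2+4X\langle e,s\rangle+10HX\zeta^2+2H^2\zeta^4 .$$
We have $1/(R+\zeta^2)=(1-\psi)/R$, $10HX\le U/2+50H^2R$, and $R\psi\le\zeta^2$. So the fraction is at most
$$U+4\frac XR\langle e,s\rangle+52H^2\zeta^2-\frac U2\psi-4\frac XR\langle e,\Delta\rangle\zeta\psi .$$

The derivative of $\zeta\psi(\zeta)$ lies in $[0,3\psi(\zeta)]$, and $\psi$ increases with $|\zeta|$. Let $\zeta'$ be a copy of $\zeta$ independent of $(\Delta,\zeta)$. Subtracting $E\langle e,\Delta\rangle\zeta'\psi(\zeta')=0$ and using $\psi^2\le\psi$, we get
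$$|E\langle e,\Delta\rangle\zeta\psi|\le3\|e\|\,E\big[|\zeta-\zeta'|(\psi(\zeta)+\psi(\zeta'))\big]\le9\sqrt{HX\operatorname{Var}\zeta\;E\psi}.$$
After multiplication by $4X/R$, this is at most $\frac12UE\psi+648H(X/R)\operatorname{Var}\zeta$. ∎

**Proof of Theorem 1.** Write $c=c_k$. It will be taken small, and the constants $K$ do not depend on it. By (4), each of $\lambda$, $\lambda\kappa^2d$, and $\lambda\kappa d^2G/\mu^2$ is at most $c$. By induction, $R_n\ge R_*$.

(1) *The error equation.* Let $N$ be the $k\times k$ matrix with ones above the diagonal and zeros elsewhere, and let $\mathbf 1$ be the column of ones. They act on $k$-tuples of vectors, so that $h_{t+1}=(I+\lambda N)h_t+\mathbf 1s_t$.

The rows $\mathbf 1^{\mathrm T}N^j$, $0\le j<k$, have entries $\binom{i-1}{j}$ and form an invertible triangular matrix. We can therefore define $h_t^*$ by
$$\mathbf 1^{\mathrm T}N^jh^*_t=\lambda^{-j}\partial^j\theta_t,\qquad 0\le j<k .$$
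Put $\varepsilon_t=h^*_{t+1}-(I+\lambda N)h^*_t$. Since $N^k=0$, the vector $\mathbf 1^{\mathrm T}N^j\varepsilon_t$ is zero for $j<k-1$ and equals $\lambda^{1-k}\partial^k\theta_t$ for $j=k-1$. Thus $z_t=h_t-h_t^*$ satisfies
$$z_{t+1}=(I+\lambda N)z_t+\mathbf 1s_t-\varepsilon_t,\qquad \mathbf 1^{\mathrm T}z_t=\hat\theta_t-\theta_t,\qquad\|\varepsilon_t\|\le K\lambda\sqrt{R_*}. \tag{A.1}$$

Define
$$X_n=\|z_{2n}\|^2+16R_n,\qquad U_n=X_n^2/R_n\ge X_n .$$
Fix $n$ and omit it from $X_n,R_n,U_n,\beta_n,\Delta_n$. Write $Z=z_{2n}$, $s=s_{2n}$, $e=\hat\theta_{2n}-\theta_{2n}$, and $e^-=\hat\theta_{2n-1}-\theta_{2n-1}$. Apart from $\Delta$ and $s$, these quantities are $\mathcal F_n$-measurable. Since $s_{2n-1}=0$, (A.1) gives
$$\|e\|+\|e^-\|+\beta\le K\sqrt X,\qquad\|e-e^-\|\le K\lambda\sqrt X. \tag{A.2}$$

(2) *One iteration.* Two applications of (A.1) give
$$z_{2n+2}=Z+2\lambda NZ+\mathbf 1s+\Theta,\qquad \|\Theta\|\le K\lambda\big(\lambda\|Z\|+\|s\|+\sqrt{R_*}\big).$$
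Since $N+N^{\mathrm T}=\mathbf 1\mathbf 1^{\mathrm T}-I$, we have $2\langle Z,NZ\rangle=\|e\|^2-\|Z\|^2$. Therefore
$$\|z_{2n+2}\|^2\le(1-2\lambda+K\lambda^2)\|Z\|^2+2\lambda\|e\|^2+2\langle e,s\rangle+K\|s\|^2+K\lambda\|Z\|\sqrt{R_*}+K\lambda^2R_* .$$
By Young's inequality, for small $c$ there is $H=H(k)\ge2k$ such that
$$X_{n+1}\le\tilde X+2\langle e,s\rangle+H\|s\|^2,\qquad R_{n+1}=\tilde R+\|s\|^2, \tag{A.3}$$
where
$$\tilde X=(1-\lambda)X+2\lambda\|e\|^2+H\lambda R_*,\qquad\tilde R=(1-\lambda)R+\lambda R_* .$$
For small $c$ we have $X/2\le\tilde X\le2X$, and so $\|e\|^2\le H\tilde X$.

(3) *The mean correction.* Let $E_n$ denote expectation given $\mathcal F_n$. Put $\varphi_t(z)=f_t(\theta_t+z)$, and let $\xi$ be uniform in the unit ball. For smooth $\varphi$, the divergence theorem gives the known identity [19]
$$E[\varphi(z+\beta\Delta)\Delta]=(\beta/d)E\nabla\varphi(z+\beta\xi).$$
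By (**F**), the noise $v$ does not contribute to the mean. Hence
$$E_ns=-\frac{\lambda}{2\mu}E_\xi\big[\nabla\varphi_{2n}(e+\beta\xi)+\nabla\varphi_{2n-1}(e^-+\beta\xi)\big].$$
From (**A**), (**B**), and $E\xi=0$,
$$
\begin{aligned}
E_\xi\langle\nabla\varphi_t(e+\beta\xi),e\rangle&=E_\xi\langle\nabla\varphi_t(e+\beta\xi),e+\beta\xi\rangle-\beta E_\xi\langle\nabla\varphi_t(e+\beta\xi)-\nabla\varphi_t(e),\xi\rangle\\
&\ge\mu\|e\|^2-M\beta^2 .
\end{aligned}
$$
Using (A.2) to pass from $e^-$ to $e$, and $\kappa\beta^2=R\le X/16$, we obtain
$$\langle e,E_ns\rangle\le-\lambda\|e\|^2+\lambda X/16+K\lambda^2\kappa X .$$
For small $c$ it follows that $\tilde X+2\langle e,E_ns\rangle\le(1-3\lambda/4)X+H\lambda R_*$.

For every real $a$ we have $\tilde X(\tilde X+4a)\le(\tilde X+2a)_+^2$. Also $(1-3\lambda/4)^2/(1-\lambda)\le1-\lambda/3$ for $\lambda\le1/4$. Consequently
$$\frac{\tilde X}{\tilde R}\big(\tilde X+4\langle e,E_ns\rangle\big)\le(1-\lambda/3)U+K\lambda R_*\frac XR. \tag{A.4}$$

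(4) *The second moments.* Put $\Phi_t(z)=F(\theta_t+z,w_t,t)$ and $\bar v=v_{2n}-v_{2n-1}$. Then $s=\zeta\Delta$, where
$$\zeta=-\frac{\lambda d}{2\mu\beta}Y,\qquad Y=\Phi_{2n}(e+\beta\Delta)-\Phi_{2n-1}(e^--\beta\Delta)+\bar v .$$
Let $E_\Delta$ and $\operatorname{Var}_\Delta$ refer to $\Delta$ alone.

If the gradient of a function is at most $\ell$ in norm on the unit ball, its variance on the sphere is at most $2\ell^2/d$. For $d\ge2$ this follows from the Poincaré inequality with constant $1/(d-1)$, used for the same purpose in [14]. For $d=1$ it follows from the mean value theorem. For $Y$ we may take
$$\ell=\beta\big(\|\nabla\Phi_{2n}(0)\|+\|\nabla\Phi_{2n-1}(0)\|+KM\sqrt X\big).$$
Therefore
$$E_n\operatorname{Var}_\Delta\zeta\le K\lambda^2d(B+M^2X)/\mu^2\le K\lambda(R_*+cX). \tag{A.5}$$

By the symmetry of $\Delta$,
$$E_\Delta Y=\bar v+E_\Delta(\Phi_{2n}-\Phi_{2n-1})(e+\beta\Delta)+E_\Delta\big[\Phi_{2n-1}(e+\beta\Delta)-\Phi_{2n-1}(e^-+\beta\Delta)\big].$$
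Apply (**D**) to the second term, and (**B**) with (A.2) to the third. This gives
$$
\begin{aligned}
E_n(E_\Delta\zeta)^2&\le\frac{K\lambda^2d^2\kappa}{\mu^2R}\big[\bar v^2+D+GX^2+\lambda^2X(B+M^2X)\big]\\
&\le\frac{K\lambda^2d^2\kappa(\bar v^2+D)}{\mu^2R_*}+K\lambda\Big(cU+R_*\frac XR\Big).
\end{aligned}\tag{A.6}
$$
Here we used (4), $\lambda^3d^2\kappa^3\le c$, and $\lambda^2d\kappa\le1$. By (**E**) and (4), the first term in the last line has expectation at most $K\lambda R_*$.

(5) *The recursion.* Apply Lemma 1 to (A.3), conditionally on $\mathcal F_n,w_{2n-1},w_{2n}$. Then take expectations and use (A.4)–(A.6):
$$EU_{n+1}\le(1-\lambda/3+Kc\lambda)EU_n+K\lambda E[R_*X_n/R_n]+K\lambda R_* .$$
Since $R_*X_n/R_n\le\sqrt{R_*U_n}$, Young's inequality gives, for small $c$,
$$EU_{n+1}\le(1-\lambda/4)EU_n+K\lambda R_* .$$
The moment assumption gives $\bar U=EU_1<\infty$. Iterating, and using (A.2) with $X_n\le U_n$, we obtain (5).

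Finally, put
$$T_1=\Big(\frac{\kappa d^2\sigma^2}{\mu^2A^4}\Big)^{\frac1{4k+1}},\qquad T_2=\Big(\frac{dB}{\mu^2A^2}\Big)^{\frac1{2k+1}}. \tag{A.7}$$
The choice $1/\lambda=\max\{\tau/c,T_1,T_2\}$, $R_*=A^2\lambda^{-2k}$ satisfies (4) and yields (6). ∎

**Functions for the lower bound.** We use a smooth map $\Pi:\mathbb R^m\to\mathbb R^m$ with the following properties, where $a$ is an absolute constant:

- $\Pi(p)$ is a multiple of $p$ with a coefficient in $[0,1]$, and $\|\Pi(p)\|\le a$;
- $\Pi(p)=p$ for $\|p\|\le5$;
- the Jacobian $\Pi'$ is symmetric, satisfies $0\preceq\Pi'\preceq I$, and is $\frac13$-Lipschitz.

One can take $\Pi(p)=b\,\ell(\|p\|/b)\,p/\|p\|$ with a large absolute constant $b$. Here $\ell$ is smooth and concave, equals the identity on $[0,1]$, and is constant on $[2,\infty)$.

Let $\eta\in\mathbb R^m$ with $\|\eta\|\le1$. In the *plain family*, $m=d$, $\rho=1$, $x^*=\eta$, and
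$$g(x)=\tfrac43\big(\tfrac12\|x\|^2-\langle\Pi(x),\eta\rangle+\tfrac12\|\eta\|^2\big).$$

In the *valley family*, $m=\lfloor d/2\rfloor\ge3$ and $1/m\le\rho^2\le1$. Write $x=(p,q,x^\circ)$ with $p,q\in\mathbb R^m$; the coordinate $x^\circ$ is present only for odd $d$. For an $m\times m$ matrix $W$ of operator norm at most 4, put
$$u=q-Wp,\qquad\chi=\frac{\rho^2}{\rho^2+\|u\|^2},\qquad x^*=(\eta,W\eta,0),$$
$$g(x)=130\Big[\tfrac12\big(1+\|p\|^2+(\|q\|-4)_+^2+|x^\circ|^2\big)-\chi\langle\Pi(p),\eta\rangle-\big(a+\tfrac32\big)\ln\chi\Big].$$

The idea of hiding $\eta$ near an unknown subspace $q=Wp$, and of following posterior Fisher matrices, is due to [15]. The new element is the logarithmic wall. With it, the information gained about $W$, relative to what is already known, is bounded independently of $\rho$.

**Lemma 2.** *In both families, $\langle\nabla g(x),x-x^*\rangle\ge\|x-x^*\|^2$. In the plain family, $g(x^*)=0$ and $\nabla g$ is $\frac{16}9$-Lipschitz. In the valley family, $0\le g(x^*)\le65$ and $\nabla g$ is $K\rho^{-2}$-Lipschitz.*

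**Proof.** If $\Pi'(p)\ne I$, then $\|p-\eta\|\ge4$. Hence
$$|\langle(I-\Pi'(p))\eta,p-\eta\rangle|\le\tfrac14\|p-\eta\|^2. \tag{A.8}$$
In the plain family $\nabla g=\frac43(x-\Pi'(x)\eta)$, and all its assertions follow.

In the valley family, $g(x^*)=65(1-\|\eta\|^2)$. The first and second derivatives of $\chi$ and $\ln\chi$ in $u$ are bounded by $K/\rho$ and $K/\rho^2$, respectively. This gives the Lipschitz bound.

Put $e_p=p-\eta$ and $e_q=q-W\eta$, so that $u=e_q-We_p$. The derivative of $\chi$ along $x-x^*$ is $-2\chi(1-\chi)$. By (A.8),
$$\langle p-\chi\Pi'(p)\eta,e_p\rangle\ge\tfrac34\|e_p\|^2-(1-\chi)\|e_p\|\ge\tfrac12\|e_p\|^2-(1-\chi).$$
Differentiating $\chi$ in the term $-\chi\langle\Pi,\eta\rangle$ contributes at least $-2a(1-\chi)$. The logarithm contributes $(2a+3)(1-\chi)$. Since $\|W\eta\|\le4$, we obtain
$$\tfrac1{130}\langle\nabla g,x-x^*\rangle\ge\tfrac12\|e_p\|^2+2(1-\chi)+(\|q\|-4)_+^2+|x^\circ|^2 .$$
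The right side is at least $\|x-x^*\|^2/130$ in each of three cases.

- If $\|e_q\|\le8\|e_p\|$, then $\|e_p\|^2+\|e_q\|^2\le65\|e_p\|^2$.
- If $\|e_q\|\ge16$, then $\|q\|-4\ge\|e_q\|/2$.
- Otherwise $\|u\|\ge\|e_q\|/2$ and $\|e_q\|/2\le8$, so $1-\chi\ge\|e_q\|^2/260$. ∎

We now make the parameters random. Let $\varpi(w)=\cos^2(\pi w/2)$ on $[-1,1]$. This density has a Lipschitz square root, and its score $\varpi'/\varpi$ has mean zero and variance $\pi^2$. Let the coordinates of $\sqrt m\,\eta$ be independent with density $\varpi$.

Independently, let $W$ have density proportional to $\min\{1,(4-\|W\|)_+\}^2$ with respect to the law of a matrix with independent $\mathcal N(0,1/m)$ entries. Under that Gaussian law $E\|W\|\le2$ [20], so the normalizing constant is at least $1/3$. The operator norm is 1-Lipschitz in the Frobenius norm. Hence the score of $W$ has mean squared Frobenius norm at most $3(2m^3+8)\le30m^3$.

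**Lemma 3.** *There is an absolute constant $\delta\in(0,1)$ with the following property in both families. Suppose that a procedure adaptively makes $T$ measurements $g(x_i)+w_i/\gamma_i$. Here the $w_i$ are independent with density $\varpi$, the $\gamma_i\in(0,\gamma]$ are nonrandom, and*
$$T\gamma^2\le\Lambda:=m^2/\rho^2 .$$
*Suppose that it then lists at most $9d^5$ points. With probability at least $1/2$, all of them are at distance at least $\delta$ from $x^*$.*

**Proof.** By conditioning on its randomization, we may assume that the procedure is deterministic. Let $E_i$ denote the posterior expectation after $i$ measurements. The posterior density is the square of a compactly supported Lipschitz function, which justifies the integration by parts below.

Let $S_i$ and $S_i'$ be the gradients of the logarithm of this density in $\eta$ and $W$. Put
$$Q_i=I+\frac1mE_i[S_iS_i^{\mathrm T}]+\frac1{m^2}E_i[S_i'^{\mathrm T}S_i'] .$$
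Terms involving $W$ are absent in the plain family. By the choice of the prior, $\operatorname{tr}Q_0\le41m$, so $\ln\det Q_0\le m\ln41$.

(1) *The information increment.* The next measurement adds to the score the gradient of $g(x_{i+1})$ in the parameters, multiplied by $-\gamma_{i+1}(\varpi'/\varpi)(w_{i+1})$. This factor is centered and independent of the parameters and the past. Thus $E_iQ_{i+1}=Q_i+\pi^2\gamma_{i+1}^2J_i$, where
$$J_i=E_i\Big[\frac1m\nabla_\eta g\,\nabla_\eta g^{\mathrm T}+\frac1{m^2}(\nabla_Wg)^{\mathrm T}\nabla_Wg\Big]$$
and $g$ is evaluated at $x_{i+1}$. By the concavity of $\ln\det$,
$$E_i\ln\det Q_{i+1}\le\ln\det Q_i+\pi^2\gamma^2\operatorname{tr}(Q_i^{-1}J_i). \tag{A.9}$$

(2) *The trace is at most $K\rho^2/m$.* In the plain family this follows from $Q_i\succeq I$ and $\|\nabla_\eta g\|\le K$.

In the valley family, let $x_{i+1}=(p,q,x^\circ)$ and $\omega=E_i(\rho^2+\|u\|^2)^{-1}$. We have $\nabla_\eta g=-130\chi\Pi(p)$ and $\chi^2\le\chi$. Moreover, $\nabla_Wg=-(\nabla_ug)p^{\mathrm T}$ with $\|\nabla_ug\|^2\le K/(\rho^2+\|u\|^2)$. Since $\rho^2\ge1/m$,
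$$J_i\preceq K\Big(\frac{\rho^2}m+\frac1{m^2}\Big)\omega\,pp^{\mathrm T}\preceq\frac{2K\rho^2}m\,\omega\,pp^{\mathrm T}.$$

We now argue as in the classical proof of Hardy's inequality. The field $\Psi(u)=u/(\rho^2+\|u\|^2)$ satisfies
$$E_i\operatorname{div}\Psi\ge(m-2)\omega,\qquad E_i\|\Psi\|^2\le\omega .$$
Let $b=Q_i^{-1}p$. Integration by parts in $W$ and the Cauchy–Schwarz inequality give
$$(m-2)\omega\langle b,p\rangle\le\langle b,p\rangle E_i\operatorname{div}\Psi=E_i\langle\Psi,S_i'b\rangle\le m\sqrt{\omega\,b^{\mathrm T}Q_ib}=m\sqrt{\omega\langle b,p\rangle}.$$
Hence $\omega\,p^{\mathrm T}Q_i^{-1}p\le m^2/(m-2)^2\le9$, which proves the claim. Summing (A.9), we get $E\ln\det Q_T\le Km$.

(3) *The list.* Stam's inequality [21], after a linear change of variables, states that a density on $\mathbb R^m$ with Fisher matrix $J$ has differential entropy at least $\frac m2\ln(2\pi\mathrm e)-\frac12\ln\det J$.

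The score of the marginal posterior of $\eta$ is a conditional expectation of $S_T$, so its Fisher matrix is at most $mQ_T$. The volume $V_m$ of the unit ball is at most $(2\pi\mathrm e/m)^{m/2}$. Therefore the mean posterior entropy of $\eta$ is at least $\ln V_m-Km$.

Let $\alpha$ be the probability that $\eta$ is within $\delta$ of the first $m$ coordinates of some listed point. Splitting according to this event, we bound the same entropy from above by
$$\ln2+\alpha\ln(9d^5\delta^mV_m)+(1-\alpha)\ln V_m .$$
Thus $\alpha\,(m\ln(1/\delta)-\ln(9d^5))\le Km$. Since $m\ge d/3$, a sufficiently small absolute $\delta$ gives $\alpha\le1/2$. ∎

**Proof of Theorem 2.** With $T_1$ from (A.7), we have $\mathcal L=AT_1^k+A(\kappa^3d^2)^k$.

(1) *The upper bound.* Condition (**D**) gives $\operatorname{Var}F(\theta_t+z,w,t)\le D+M^2\|z\|^4$. The vector $\nabla F(\theta_t,w,t)$ is centered. By Taylor's formula with step $\ell$, each of its coordinates has standard deviation at most $2\sqrt D/\ell+3M\ell/2$. Take $\ell^2=\sqrt D/M$, or let $\ell\to0$ if $D=0$. This shows that $B$ may be replaced by $13dM\sigma$.

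If $\lambda\le1/\tau$, then $\lambda\kappa d^2\le1$, and the third entry of the maximum in (4) is at most 13 times the second. So Theorem 1 applies with $1/\lambda=\max\{\tau/c_k,T_1\}$ and $R_*=13A^2\lambda^{-2k}$. Since $\tau\le2\kappa^3d^2$, we get $\bar L\le K_k\mathcal L$.

(2) *Reduction to random problems.* Suppose that a random problem of the class has the following property: for every method, $\mathrm P(\|\hat\theta_t-\theta_t\|\ge\epsilon)\ge1/8$ for infinitely many $t$. By the reverse Fatou lemma, for each method there is a realization of the problem on which the upper limit of these probabilities is at least $1/8$. Hence $L^\star\ge\epsilon/3$.

(3) *The functions and the drift.* Fix a smooth, radial, nonincreasing function $\Omega$ that equals one near the origin and zero outside the unit ball. Put
$$\Omega_*(x)=\Omega((x-x^*)/\delta),\qquad\tilde g=g-g(x^*)\Omega_* .$$
Since $g(x^*)\ge0$, the function $\tilde g$ also satisfies the first inequality of Lemma 2. Moreover, $\tilde g(x^*)=0$.

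Let $\kappa_0\ge12$ be a large absolute constant. For $\kappa<\kappa_0$ use the plain family, in which $\tilde g=g$. For $\kappa\ge\kappa_0$ use the valley family with $\rho^2=\kappa_0/\kappa$. This is admissible because $\kappa\le2d$. In the latter case $\nabla g$ and $\nabla\tilde g$ have Lipschitz constants at most an absolute multiple of $\kappa/\kappa_0+\delta^{-2}$. So for large $\kappa_0$, in both cases these gradients are $0.9\kappa$-Lipschitz and
$$\kappa d^2/(9\kappa_0)\le\Lambda\le\kappa d^2 .$$

Divide time into blocks of length $2T$, and draw the parameters of $g$ independently for each block. Fix $\phi\in C^\infty(\mathbb R)$ that is positive on $(0,2)$, vanishes elsewhere, and has maximum $\phi(1)=1$. At the $i$th instant of a block put
$$r_t=r\phi(i/T),\qquad\theta_t=r_tx^*,\qquad\text{where } r=cAT^k .$$
Since $\|x^*\|\le5$, this path samples a smooth curve whose $k$th derivative is at most $5cA\sup|\phi^{(k)}|$ in norm. So (**C**) holds for small $c=c(k)$.

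The functions $\mu r_t^2g(x/r_t)$ and $\mu r_t^2\tilde g(x/r_t)$ satisfy (**A**) and have $0.9M$-Lipschitz gradients. When $r_t=0$, all functions are understood as their limits. These are $\frac23\mu\|x\|^2$ or $65\mu\|x\|^2$, and they have the same two properties. Observations from earlier blocks are independent of the current parameters, so they act only as randomization.

In Items 4 and 5, the $w_t$ have density $\varpi$.

(4) *The first term of* (7). Suppose that $T_1\ge\kappa^3d^2$. Take $T=\lfloor T_1\rfloor\ge\kappa d^2$ and
$$y_t=\mu r_t^2g(x_t/r_t)+\sigma w_t/5 .$$
By (A.7), $T\mu^2r^4\le c^4\kappa d^2\sigma^2$, and so $\mu r^2\le c^2\sigma$. Write $y_t=f_t^\circ(x_t)+\nu_t$, where
$$\nu_t=\mu r_t^2g(x^*)+\sigma w_t/5,\qquad 0\le f_t^\circ(\theta_t+z)\le M\|z\|^2/2 .$$
For small $c$ we have $|\nu_t|\le\sigma/4$.

If $\sigma_v^2\ge\sigma^2/2$, take $F=f_t^\circ$, with a dummy random argument, and $v_t=\nu_t$. Otherwise $D\ge\sigma^2/2$, and we take $F=f_t^\circ+\nu_t$ and $v_t=0$. In both cases (**A**)–(**E**) hold, even with $B=0$.

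After rescaling, the first $T$ measurements of a block are those of Lemma 3 with $\gamma=5\mu r^2/\sigma$. For small $c$, $T\gamma^2\le25c^4\kappa d^2\le\Lambda$. Apply the lemma to the single point $\hat\theta_t/r$ at the $T$th instant of the block. With probability at least $1/2$, the error at this instant is at least $\delta r$. By Item 2, $L^\star\ge c_kAT_1^k$.

(5) *The second term of* (7). Take $v_t=0$ and
$$F(x,w,t)=\mu r_t^2\tilde g(x/r_t)+c_0Mr_t^2\,w\,\big(1-\Omega_*(x/r_t)\big).$$
Here $c_0\le1$ is an absolute constant, so small that the last term has a $0.1M$-Lipschitz gradient. Both $F$ and $\nabla F$ vanish at $\theta_t$, so $|F(\theta_t+z,w,t)|\le M\|z\|^2/2$. Thus (**A**)–(**E**) hold even with $B=D=\sigma_v=0$.

Put $\gamma=1/(c_0\kappa)$ and $T=\lfloor\Lambda/\gamma^2\rfloor\le\kappa^3d^2\le8d^5$. Suppose that $T\ge1$. Consider an auxiliary run in which, during the first $T$ instants of a given block, the method receives
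$$\mu r_t^2g(x_t/r_t)+c_0Mr_t^2w_t$$
with the same $w_t$. This equals the true observation whenever $\|x_t/r_t-x^*\|\ge\delta$.

Apply Lemma 3 to the auxiliary run, listing the $T$ points $x_t/r_t$ and the last estimate divided by $r$. With probability at least $1/2$, all of them are at distance at least $\delta$ from $x^*$. On this event the two runs coincide, by induction on time, and the true error is at least $\delta r$. Since $T\ge c_0^2\kappa^3d^2/(18\kappa_0)$, Item 2 gives $L^\star\ge c_kA(\kappa^3d^2)^k$.

(6) *The case $T=0$ in Item 5.* Now $\kappa^3d^2$ is bounded by an absolute constant, so it suffices to prove $L^\star\ge c_kA$.

Put $\ell=2^{-k}A/100$. Let the $\theta_t$ be independent and uniform on the points $\ell,2\ell,\dots,100\ell$ of a coordinate axis. Take $v_t=0$ and $F=\mu w\|x-\theta_t\|^2/2$ with $w$ uniform on $[1,2]$. Then (**A**)–(**E**) hold.

Group the points into 50 adjacent pairs. For any $x_t$, at least half of the pairs have both points at distance at least $10\ell$ from $x_t$. Within such a pair, the squared distances differ by a factor of at most $1.21$. So the two laws of $y_t$ are at total variation distance at most $1/2$. Given this pair, any estimate errs by at least $\ell/2$ with probability at least $1/4$. Item 2 now applies with $\epsilon=\ell/2$.

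Items 5 and 6 give $L^\star\ge c_kA(\kappa^3d^2)^k$ in all cases. Item 4 gives $L^\star\ge c_kAT_1^k$ whenever this term is the larger one. The theorem follows. ∎

**Remark.** Let $k=1$ and $2\le\kappa\le2d$. Use Item 4 with $\sigma=\sigma_v>0$, and let $A\to0$ with the other constants fixed. Each $g$ is a fixed multiple of $\|x\|^2$ plus a globally Lipschitz function. Hence the derivative of $r^2g(x/r)$ in $r$ is $O(r+\|x\|)$, and
$$|f_t^\circ(x)-f^\circ_{t-1}(x)|=O\big(A(r+\|x-\theta_{t-2}\|)\big).$$
So (2) holds with any fixed $C_0,D_0>0$ once $A$ is small. The lower bound of order $(\kappa d^2\sigma_v^2A/\mu^2)^{1/5}$ is therefore valid on the class of [5].
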